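# A Short Proof of Optimality for Distributed Optimization With Hierarchical Architecture for Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the two-level distributed optimization method used in cooperative model predictive control. Farhadi and Khodabandehlou proved its feasibility, convergence and optimality when each sub-system has its own closed convex constraint set, the initialization is feasible, and the cost is non-negative and convex (strictly convex and quadratic for optimality). We give a short proof of all three properties under these assumptions. Optimality follows from one inequality: the decrease of the cost over an outer iterate bounds both the optimality gap and the squared distance to the optimal solution. No sub-sequences, contradiction arguments or optimality conditions are needed. For strictly convex quadratic costs, the same inequality gives a linear rate of convergence.

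**Keywords-** Distributed model predictive control, hierarchical communication, Jacobi iteration, linear convergence.

## I. Introduction

### A. Motivation and Background

In the cooperative method of Stewart et al. [1], each sub-system minimizes a common cost over its own decision variable, moves part of the way to the minimizer, and reports to all the others. The hierarchical variant [2] saves communication by grouping the sub-systems into neighborhoods. Each neighborhood performs several inner iterates on its own, and the neighborhoods then exchange their results in an outer iterate.

Farhadi and Khodabandehlou [3, Propositions 3.1–3.3] proved that this two-level method keeps its iterates feasible, never increases the cost, and converges to the optimal solution. The last property is their main theorem, and most of their analysis is devoted to it. They extract a convergent sub-sequence and select a sub-system that could improve on its limit. They then carry the limiting cost down through the outer iterate, the inner iterates and the local minimization, and reach a contradiction by a Taylor expansion.

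### B. Paper Contributions

This paper reproves the three propositions with the same generality in the number of sub-systems, the neighborhoods, the weights and the number of inner iterates. For a strictly convex quadratic cost $J$ with constrained minimizer $u^*$, we show that the outer iterates satisfy

$$\theta\big(J(u^t)-J(u^*)\big)+\frac{\theta a}{2}\|u^t-u^*\|^2\;\le\;J(u^t)-J(u^{t+1})$$

with explicit constants $\theta,a>0$. The right side tends to zero because the costs converge, and this is the whole optimality argument. The inequality also yields a convergence rate, which [3] does not provide.

The ingredients have precedents. Writing the updates as convex combinations and applying convexity of the cost is the descent argument of [1], [3]. Comparing a block update with a short step towards the optimal solution is a known device in coordinate descent. We take it from Richtárik and Takáč [4, Lemmas 2 and 5], and the scaling of blocks by inverse weights is also familiar there and in [5]. Park [6] and Jiang, Park and Xu [7] develop a general theory of this kind for subspace correction methods. The closest estimate known to us is [7, (3.17)], which contains both a gap term and a distance term. In distributed model predictive control, Necoara and Clipici [8] prove a linear rate for a single-level projected gradient variant, and Groß and Stursberg [9] study the rate of the single-level Jacobi method. Linear convergence of single-level block methods is therefore not new.

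The analyses in [4], [6]–[8] do not treat the two-level iteration, and they need steps that are absent here. Those in [4], [6], [7] pass through a surrogate minimization problem, and [8] uses the optimality conditions of the local problems. The rates in [4], [6], [7] concern the cost, so a further growth estimate is needed to reach the iterates. We instead insert one feasible point into each local problem. We also halve the step that would cancel the distance term, so that this term survives and gives convergence of the iterates at once.

### C. Notations

The symbol $\|\cdot\|$ is the Euclidean norm, $'$ is transposition, and $\doteq$ marks a definition. A vector $u=(u_1,\dots,u_n)$ has one block $u_i$ for each sub-system. We write $u^{(i)}$ for the vector that agrees with $u$ in block $i$ and is zero elsewhere. Thus $\sum_i u^{(i)}=u$ and $\sum_i\|u^{(i)}\|^2=\|u\|^2$.

### D. Paper Organization

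Section II recalls the method. Section III proves feasibility, convergence and optimality, in that order. Section IV concludes the paper.

## II. The Distributed Optimization Method With Two-Level Communication

A network of $n$ sub-systems has to solve

$$\min\{J(u):\ u\in\mathcal U\},\qquad \mathcal U\doteq\mathcal U_1\times\dots\times\mathcal U_n, \tag{1}$$

where $J\ge0$ is a real-valued convex cost and each $\mathcal U_i$ is a non-empty closed convex subset of a Euclidean space. The indices $1,\dots,n$ are partitioned into neighborhoods $\mathcal N_1,\dots,\mathcal N_q$. The method has an integer parameter $\bar p\ge1$ and positive weights $\pi_i$, $\lambda_e$ with

$$\sum_{i\in\mathcal N_e}\pi_i=1\quad(e=1,\dots,q),\qquad \sum_{e=1}^q\lambda_e=1.$$

Starting from $u^0$, it repeats the following steps for $t=0,1,2,\dots$

- *Initialization:* Set $h_i^0=u_i^t$ for all $i$.

- *Inner Iterate:* For $p=0,\dots,\bar p$, let $x_e^p$ be the vector known to neighborhood $e$. Its $i$th block is $h_i^p$ if $i\in\mathcal N_e$, and $u_i^t$ otherwise. For $p<\bar p$, each $i\in\mathcal N_e$ finds a minimizer $h_i^*\in\mathcal U_i$ of $J$ over block $i$, with the other blocks fixed as in $x_e^p$, and sets
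$$h_i^{p+1}=\pi_ih_i^*+(1-\pi_i)h_i^p. \tag{2}$$

- *Outer Iterate:* Each $i\in\mathcal N_e$ sets
$$u_i^{t+1}=\lambda_eh_i^{\bar p}+(1-\lambda_e)u_i^t. \tag{3}$$

As in [3], the local minimizers are assumed to exist, since otherwise the method is not defined. If $J$ is strictly convex and quadratic, then it is continuous and coercive, so the local problems and problem (1) all have minimizers.

## III. Feasibility, Convergence and Optimality

For $x\in\mathcal U$, let $T_i(x)$ be $x$ with block $i$ replaced by a local minimizer. If there are several, take the one that the sub-system selects at the step in question. By definition, $T_i(x)\in\mathcal U$ and

$$J(T_i(x))\le J(y)\quad\text{for every }y\in\mathcal U\text{ that agrees with }x\text{ outside block }i. \tag{4}$$

Read block by block, the updates (2) and (3) say that

$$x_e^0=u^t,\qquad x_e^{p+1}=\sum_{i\in\mathcal N_e}\pi_i\,T_i(x_e^p),\qquad u^{t+1}=\sum_{e=1}^q\lambda_e\,x_e^{\bar p}. \tag{5}$$

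Finally, put $w_i\doteq\lambda_e\pi_i$ for $i\in\mathcal N_e$. These weights are positive and sum to one.

**Proposition 3.1:** (Feasibility) If $u^0\in\mathcal U$, then $h_i^p\in\mathcal U_i$ and $u^t\in\mathcal U$ at all inner and outer iterates.

*Proof:* Each $T_i$ maps $\mathcal U$ into $\mathcal U$, the sums in (5) are convex combinations, and $\mathcal U$ is convex. By induction, every $x_e^p$ and every $u^t$ lies in $\mathcal U$. ∎

**Proposition 3.2:** (Convergence) If $u^0\in\mathcal U$ and $J\ge0$ is convex, then for all $t$,

$$J(u^{t+1})\le\sum_{i=1}^n w_i\,J(T_i(u^t))\le J(u^t). \tag{6}$$

In particular, $J(u^t)$ is non-increasing and converges.

*Proof:* By (5), convexity and (4) with $y=x_e^p$,

$$J(x_e^{p+1})\le\sum_{i\in\mathcal N_e}\pi_i\,J(T_i(x_e^p))\le J(x_e^p).$$

Hence $J(x_e^{\bar p})\le J(x_e^1)\le\sum_{i\in\mathcal N_e}\pi_iJ(T_i(u^t))\le J(u^t)$. Multiply by $\lambda_e$ and sum over $e$. Since $J(u^{t+1})\le\sum_e\lambda_eJ(x_e^{\bar p})$ by (5) and convexity, this gives (6). A non-increasing, non-negative sequence converges. ∎

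The hierarchy plays no further role. It remains to let each sub-system try a short step towards the optimal solution. We take the steps inversely proportional to the weights, so that their weighted average points exactly at that solution.

**Proposition 3.3:** (Optimality) If $u^0\in\mathcal U$ and $J\ge 0$ is strictly convex and quadratic, then (1) has a unique solution $u^*$, and $J(u^t)\to J(u^*)$ and $u^t\to u^*$ as $t\to\infty$.

*Proof:* Let $0<a\le b$ be the smallest and largest eigenvalues of $\frac12\nabla^2J$. For all $u$ and $d$,

$$a\|d\|^2\le J(u+d)-J(u)-\nabla J(u)'d\le b\|d\|^2. \tag{7}$$

Put $w\doteq\min_iw_i$ and $\theta\doteq aw/(2b)$, and let $u^*$ be any solution of (1). Fix $t$, and write $u=u^t$ and $d=u^*-u$.

Since $0<\theta/w_i\le1$, the point $u+(\theta/w_i)d^{(i)}$ has its $i$th block on the segment from $u_i$ to $u_i^*$. It is therefore feasible, and it agrees with $u$ outside block $i$. Consequently,

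$$\begin{aligned}
J(u^{t+1})&\le\sum_{i=1}^n w_i\,J\Big(u+\frac{\theta}{w_i}d^{(i)}\Big) &&\text{by (6) and (4)}\\
&\le J(u)+\theta\,\nabla J(u)'d+\frac{b\theta^2}{w}\|d\|^2 &&\text{by the upper bound in (7)}\\
&\le J(u)+\theta\big(J(u^*)-J(u)-a\|d\|^2\big)+\frac{b\theta^2}{w}\|d\|^2 &&\text{by the lower bound in (7).}
\end{aligned}$$

As $b\theta/w=a/2$, this reads

$$\theta\big(J(u^t)-J(u^*)\big)+\frac{\theta a}{2}\|u^t-u^*\|^2\le J(u^t)-J(u^{t+1}). \tag{8}$$

Both terms on the left are non-negative, and the right side tends to zero by Proposition 3.2. Hence $J(u^t)\to J(u^*)$ and $u^t\to u^*$. Since $u^*$ was any solution and a sequence has only one limit, the solution is unique. ∎

This completes the proof of the three results of [3]. The remarks below record what else the argument gives.

**Remark 3.4:** (Rate) Under the assumptions of Proposition 3.3, let $\Delta_t\doteq J(u^t)-J(u^*)$. The right side of (8) equals $\Delta_t-\Delta_{t+1}$, which is at most $\Delta_t$. Therefore

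$$\Delta_t\le(1-\theta)^t\Delta_0,\qquad \|u^t-u^*\|^2\le\frac{2}{\theta a}(1-\theta)^t\Delta_0 .$$

The three-line estimate in the proof is valid for any step parameter in $(0,w]$. Using $aw/b$ in place of $\theta$ cancels the distance term and gives

$$\Delta_{t+1}\le(1-aw/b)\,\Delta_t .$$

This factor cannot be lowered in general. Take $q=n\ge2$, $\mathcal U_i=[0,\infty)$, $J(u)=\sum_i(u_i+1)^2$ and all $u_i^0>0$. Then $a=b=1$ and $u_i^{t+1}=(1-w_i)u_i^t$ for every $\bar p$, so $\Delta_{t+1}/\Delta_t\to1-w$.

**Remark 3.5:** (Scope) The quadratic form of $J$ enters only through (7). Proposition 3.3 and the bounds of Remark 3.4 thus hold for every non-negative strongly convex cost with Lipschitz gradient. The proofs are also unchanged if the number of inner iterates varies with the neighborhood and with $t$, provided it is at least one.

The product form of $\mathcal U$, assumed both here and in the propositions of [3], cannot be dropped. For $J(u)=u_1^2+u_2^2$ under the joint constraint $u_1+u_2\ge2$, neither sub-system can improve on $(2,0)$, although the solution is $(1,1)$. State constraints that couple the inputs of different sub-systems are therefore outside the scope of the result.

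## IV. Conclusion and Direction for Future Research

For a product of closed convex constraint sets and a feasible initialization, feasibility and convergence of the two-level method follow from the convex combinations (5). For a strictly convex quadratic cost, one comparison point per sub-system then gives (8), and with it optimality and a linear rate. The bound counts only the progress made in the first inner iterate. It would be useful to find conditions on the coupling within and between neighborhoods under which further inner iterates provably improve the rate.
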